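\documentclass{amsart}
\title[Points of stability of complete and average linkage]{Points of Gromov-Hausdorff stability of complete and average linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\br}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\begin{abstract} Complete and average linkage are semi-stable: their dendrograms converge whenever the data converge to an ultrametric space. We study which other limit spaces can be allowed. For average linkage there are none. For complete linkage, with ties resolved one pair at a time and data of bounded doubling dimension, the limit space may even be connected. We prove that the typical continuous curve in a Euclidean space of large enough dimension is an arc at which the complete linkage dendrograms converge to a nontrivial limit, independent of the sampling, the noise and the resolution of ties. For Euclidean data the clusters converge too.
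\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A hierarchical clustering ($HC$) method assigns to each finite metric space a dendrogram or, equivalently, an ultrametric. The data are often a sample, measured with some error, from a compact space $X$. If the dendrogram is to describe $X$ and not the sample, it should converge as the sample becomes dense and the error tends to zero. When this happens we say that the method is \emph{stable at $X$}.

Carlsson and M\'emoli \cite{CM} proved that single linkage does not increase Gromov-Hausdorff distances. Hence it is stable at every compact space. At a connected space, however, the chaining effect reduces the limit to one point. Complete linkage ($CL$) and average linkage ($AL$) are the usual remedies for chaining, and both are discontinuous already on spaces with three points. Mart\'{\i}nez-P\'erez showed that they keep a weak form of stability, which he called \emph{semi-stability}.

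\begin{prop}\cite[Theorem 4.15 and its corollaries]{MP}\label{Prop: MP}
If a sequence of finite metric spaces converges in the Gromov-Hausdorff metric to an ultrametric space $U$, then the outputs of $CL$ and of $AL$ converge to $U$.
\end{prop}

Other positive results for these methods, such as the robustness results in \cite{AM} or the recovery results in \cite{DGKT}, concern clusters which are already separated in the data. Without separation there are bounds on the diameters of the $CL$ clusters, see \cite{ABKS} and \cite{DL}, but they do not say whether the clusters or the dendrogram converge. This leaves open how far the class of limit spaces in Proposition \ref{Prop: MP} can be enlarged. We show that the two methods behave in opposite ways.

For average linkage the class cannot be enlarged at all: $AL$ is stable at a compact space if and only if the space is ultrametric. The failure occurs on data without ties, and on Euclidean data if the space is Euclidean. See Theorem \ref{Th: AL}. The proof is short, and uses the sensitivity of $AL$ to repeated points studied by Ackerman, Ben-David, Br\^anzei and Loker \cite{ABBL}.

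Our main result is Theorem \ref{Th: CL}. There is an integer $m_0$ such that, for $m\geq m_0$, the typical continuous curve in $\br^m$, in the sense of Baire category, is an arc $K$ with the following property. If finite metric spaces with bounded doubling constants converge to $K$, and complete linkage merges one pair of blocks at a time, then the dendrograms converge. The limit is an infinite ultrametric space with the same diameter as $K$, and it depends only on $K$. If the data lie in $\br^m$, then for every $k$ the partition into $k$ clusters converges too. The same holds for the typical continuum in $\br^m$.

A connected space has no gap to indicate where it should be cut, and it is as far from the ultrametric spaces as its diameter allows (Remark \ref{Rem: far}). To our knowledge, no connected space with more than one point was known at which complete linkage converges. It does not converge at a segment (Example \ref{Ex: segment}). The arcs we construct contain corners which attract the cuts: whatever the algorithm does at the scale of the noise, it corrects the error after a bounded change of scale. Two ingredients come from earlier work. These are the halving argument with which Ackermann, Bl\"omer, Kuntze and Sohler \cite{ABKS} count $CL$ clusters, and the almost isometric embeddings of snowflaked lines of Kahane \cite{K} and Talagrand \cite{T}. We prove the versions that we need.

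The paper is organized as follows.

Section \ref{Section: background} fixes the notation and gives the counting lemmas. Section \ref{Section: AL} determines the points of stability of $AL$.

In Section \ref{Section: necklaces} we introduce a family of arcs, the \emph{necklaces}, and prove that $CL$ always cuts them at prescribed points.

In Section \ref{Section: typical} we approximate an arbitrary curve by necklaces and deduce the main theorem. Section \ref{Section: discussion} lists what remains open.

\section{Background and notation}\label{Section: background}

A \emph{dendrogram} on a finite set $Y$ is a right-continuous family $\theta(t)$, $t\geq 0$, of partitions of $Y$ into \emph{blocks}, which starts with the singletons, becomes coarser as $t$ grows and ends with $\{Y\}$. Its ultrametric $u(y,y')$ is the least $t$ such that $y,y'$ share a block of $\theta(t)$. The space $(Y,u)$ is the \emph{output} of the method.

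We write $d_H$ and $d_{GH}$ for the Hausdorff and Gromov-Hausdorff distances, see \cite{BBI}, and $\Delta(X)$ for the set of distances of $X$. The space of compact metric spaces is complete for $d_{GH}$, and the ultrametric spaces form a closed subset. If $X_n\to X$, then $\Delta(X_n)\to\Delta(X)$ in the Hausdorff metric. A compact ultrametric space has only finitely many distances above any positive number. A \emph{continuum} is a nonempty compact connected metric space. A property holds for the \emph{typical} element of a complete metric space if it holds on a countable intersection of dense open sets.

For disjoint sets $B,B'\subset Y$ let
\[\ell^{CL}(B,B')=\max_{y\in B,\,y'\in B'}d(y,y'),\qquad \ell^{AL}(B,B')=\frac{1}{\#B\,\#B'}\sum_{y\in B,\,y'\in B'}d(y,y').\]
Starting from the singletons, the corresponding algorithms repeatedly merge the blocks at minimal linkage, and this minimal value is the \emph{height} of the merge. There is a \emph{tie} if several pairs attain the minimum. The methods $\mathfrak{T}^{CL}$ and $\mathfrak{T}^{AL}$ of \cite{CM} and \cite{MP} merge all tied pairs at once. The usual algorithm merges one of them and then recomputes the linkages.

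\begin{definition} A \textbf{run} of complete linkage is an execution which merges one pair at each step, with ties resolved arbitrarily. Its \textbf{$k$-clustering} is the partition obtained when $k$ blocks remain.
\end{definition}

If there are no ties, for instance if all the distances are different, the run is unique and its dendrogram is that of $\mathfrak{T}^{CL}$. In any run the heights are nondecreasing, and each block is created at a height equal to its diameter. Therefore its dendrogram satisfies
\begin{itemize}
\item[(C1)] $\diam B\leq t$ for every $B\in\theta(t)$,
\item[(C2)] $\diam (B\cup B')>t$ for any two different blocks $B,B'\in\theta(t)$.
\end{itemize}

\begin{definition} A $HC$ method is \textbf{stable at} a compact metric space $X$ \textbf{on a class} $\mathcal{C}$ of finite metric spaces if its outputs converge in $d_{GH}$ along every sequence in $\mathcal{C}$ which converges to $X$. If $\mathcal{C}$ consists of all finite metric spaces, we just say that it is stable at $X$.
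\end{definition}

Since two sequences can be interleaved, the limit does not depend on the sequence.

\begin{definition} Let $\Lambda\geq 2$ be an integer. A metric space is \textbf{$\Lambda$-doubling} if, for every $s>0$, each subset of diameter at most $s$ can be partitioned into at most $\Lambda$ sets of diameter at most $s/2$.
\end{definition}

All subsets of $\br^m$ are $\Lambda$-doubling for some $\Lambda$ depending only on $m$.

\textbf{Notation:} Given a dendrogram $\theta$ on $Y$ and $W\subset Y$, let $\nu(W,t)$ be the number of blocks of $\theta(t)$ contained in $W$.

The next two lemmas are a local form of the argument in \cite{ABKS}.

\begin{lemma}\label{Lemma: halving} Let $t_0>t_1>\cdots>t_k$, and let $s_i$ be the number of blocks contained in $W$ which belong both to $\theta(t_{i+1})$ and to $\theta(t_i)$. Then
\[\nu(W,t_0)\leq 2^{-k}\nu(W,t_k)+\sum_{i=0}^{k-1}2^{-i-1}s_i.\]
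\end{lemma}

\begin{proof} A block of $\theta(t_i)$ which is not in $\theta(t_{i+1})$ contains at least two blocks of $\theta(t_{i+1})$. Hence $\nu(W,t_{i+1})\geq s_i+2(\nu(W,t_i)-s_i)$, that is, $\nu(W,t_i)\leq\frac12(\nu(W,t_{i+1})+s_i)$. Now iterate.
\end{proof}

\begin{lemma}\label{Lemma: doubling} For every $\Lambda$ there is an integer $M$ such that, for any run on a $\Lambda$-doubling space, $\nu(W,t)\leq M$ whenever $t>0$ and $\diam W\leq 3t$. In particular, a set of diameter at most $t$ meets at most $M$ blocks of $\theta(t)$.
\end{lemma}

\begin{proof} Let $D=\log_2\Lambda$. For $0<s'\leq s$, a set of diameter at most $s$ splits into at most $\Lambda(s/s')^D$ sets of diameter at most $s'$. Fix $q\in(1,2)$ with $q^D<2$ and put $t_i=q^{-i}t$.

To bound $s_i$, split $W$ into at most $\Lambda(3q^{i+1})^D$ parts of diameter at most $t_{i+1}$. Consider the blocks counted by $s_i$ which meet one given part. By (C1), their union has diameter at most $3t_{i+1}$, so it splits into at most $J=\Lambda(3/(q-1))^D$ cells of diameter at most $(q-1)t_{i+1}$. If two of these blocks met exactly the same cells, their union would have diameter at most $qt_{i+1}=t_i$, contrary to (C2). Thus $s_i\leq 2^J\Lambda(3q^{i+1})^D$.

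Let $k\to\infty$ in Lemma \ref{Lemma: halving}. The first term tends to zero because the space is finite, and the series is bounded in terms of $\Lambda$ because $q^D<2$. For the last statement, the blocks meeting the set have a union of diameter at most $3t$.
\end{proof}

\section{Points of stability of average linkage}\label{Section: AL}

\begin{theorem}\label{Th: AL} $\mathfrak{T}^{AL}$ is stable at a compact metric space $X$ if and only if $X$ is ultrametric. If $X$ is not ultrametric, then the outputs diverge along some sequence $Y_n\to X$ on which the algorithm meets no ties. If moreover $X\subset\br^m$ with $m\geq2$, we may take $Y_n\subset \br^m$ with $d_H(Y_n,X)\to0$.
\end{theorem}

\begin{proof} The ``if'' part is Proposition \ref{Prop: MP}. We recall why it holds for a compact ultrametric space $X$. Fix $s_0>0$, let $s_1<\cdots<s_l$ be the distances of $X$ greater than $s_0$, and put $s_{l+1}=\infty$. Let $2\delta<\min_i(s_{i+1}-s_i)$, and let $f\colon Y\to X$ have $\delta$-dense image and change distances by less than $\delta$. The preimages of the closed balls of radius $s_i$ have diameter less than $s_i+\delta$ and are more than $s_{i+1}-\delta$ apart. So the nonempty ones are the blocks of $\theta(t)$ for $s_i+\delta\leq t\leq s_{i+1}-\delta$. Hence $|u(y,y')-d(f(y),f(y'))|\leq s_0+\delta$, and $s_0,\delta$ are arbitrarily small.

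Now suppose that $X$ is not ultrametric, and choose $x,y,z\in X$ with $d(x,y)\leq d(y,z)<d(x,z)$. Fix $\lambda\in(0,1)$. Let $F_n\subset X$ be a finite $\frac1n$-dense set containing $x,y,z$, and let $w_n=n\,\#F_n$. Replace $x$, $y$ and $z$ by groups of $\lceil\lambda w_n\rceil$, $\lceil(1-\lambda)w_n\rceil$ and $\lceil\lambda w_n\rceil$ copies, respectively. Take $\xi>0$ smaller than $\frac1n$ and than one tenth of the least positive distance in $F_n$. We obtain a metric space $Y_n$ by adding a number from $(\xi,2\xi)$ to the distance of each pair of different elements. In the Euclidean case we instead move each element by less than $\xi$, to distinct positions.

A generic choice of this perturbation gives no ties. Indeed, consider two different pairs of blocks of a partition. One block $A$ of the first pair is disjoint from both blocks of the second. The linkage of the first pair alone can be changed by changing one distance or, in the Euclidean case, by moving one point of $A$. Here we use that a sum of distances to fixed points is not constant on any open subset of $\br^m$, $m\geq2$. Hence each of the finitely many possible ties occurs on a closed nowhere dense set of perturbations.

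On $Y_n$ the algorithm begins by assembling the three groups. From then on, a block containing some of the groups has all but a fraction $O(1/n)$ of its points in them. So the linkage between two such blocks is, up to $o(1)$, the corresponding weighted mean of the distances between $x,y,z$. For large $n$, the first two groups to be joined are therefore those of $x$ and $y$, or possibly those of $y$ and $z$ if $d(x,y)=d(y,z)$. In both cases the third group joins them at height
\[\lambda\, d(x,z)+(1-\lambda)\,d(y,z)+o(1).\]

Suppose that the outputs converged along all sequences of the kind in the statement. By interleaving, the limit $U$ would be the same for every $\lambda$, and $\Delta(U)$ would contain the interval $(d(y,z),d(x,z))$. This is impossible for a compact ultrametric space.
\end{proof}

\section{Complete linkage on necklaces}\label{Section: necklaces}

\textbf{Notation:} For the rest of the paper we fix the constants
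\[c=10^{-4},\qquad p=10^{-7},\qquad \eta=p^3.\]
For a compact interval $I\subset\br$, of length $|I|$, let
\[E(I)=\sum_{j\in\mathbb{Z}}\big|I\cap[j,j+1]\big|^p.\]
The function $E$ is monotone under inclusion, and $E(I)\geq|I|^p$.

\begin{definition}\label{Def: necklace} A \textbf{necklace} of size $r>0$ with $N\geq 2$ beads is a continuous map $G\colon[0,N]\to\br^m$ such that, for $x\leq y$,
\begin{equation}\label{Eq: necklace}
\begin{aligned}
|G(x)-G(y)|^2&\geq(1-\eta)\,r^2\min\{E([x,y]),2\},\\
|G(x)-G(y)|^2&\leq(1+\eta)\,r^2E([x,y])\quad\mbox{if }E([x,y])\leq2.
\end{aligned}
\end{equation}
Its \textbf{beads} are the sets $K_i=G([i,i+1])$, $0\leq i<N$.
\end{definition}

A necklace is injective, so its image is an arc. Necklaces will be constructed in Section \ref{Section: typical}.

\begin{definition} An \textbf{$\varepsilon$-sample} of a necklace $G$ is a finite metric space $Y$ with a map $f\colon Y\to[0,N]$ such that $f(Y)$ is $\varepsilon$-dense in $[0,N]$ and
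\[\big|d(y,y')-|G(f(y))-G(f(y'))|\big|\leq\varepsilon\quad\mbox{for all }y,y'\in Y.\]
\end{definition}

The aim of this section is the following result.

\begin{prop}\label{Prop: beads} Let $G$ be a necklace of size $r$ with $N$ beads, and let $t_*=r\sqrt{3/2}$. For all $\Lambda$ and $\omega_0>0$ there is $\varepsilon>0$ such that every run on a $\Lambda$-doubling $\varepsilon$-sample of $G$ satisfies
\[\theta(t_*)=\{B_0,\dots,B_{N-1}\}\quad\mbox{with}\quad f(B_i)\subset[i-\omega_0,\,i+1+\omega_0].\]
\end{prop}

The reason to expect this is simple. Joining two adjacent intervals of equal length inside a bead multiplies $E$ by $2^p$, which is close to $1$. Joining them across an integer multiplies $E$ by $2$. There are two difficulties. A small block may be unable to join its neighbor because the neighbor keeps growing, as happens in \cite[Example 4.8]{MP}. Also, blocks which cross an integer are created at the scale of the noise, and they might grow on both sides. Lemma \ref{Lemma: short} deals with the first difficulty and Lemma \ref{Lemma: corner} with the second.

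Throughout the section $G$ and $\Lambda$ are fixed, and $M$ is the constant of Lemma \ref{Lemma: doubling}. We take $\delta>0$ small enough in terms of $N$, $M$ and $\omega_0$, and put $\delta_1=\delta^{1/4}$. Then we take $\varepsilon>0$ small enough in terms of $\delta$ and $r$, and consider any run on a $\Lambda$-doubling $\varepsilon$-sample $(Y,f)$.

\textbf{Notation:} For $B\subset Y$, let $I(B)$ be the smallest interval containing $f(B)$ and let $E(B)=E(I(B))$. The intervals of different blocks may overlap. We change the time parameter by writing
\[\Theta(\sigma)=\theta(r\sigma^{p/2}).\]

Let $\sigma\in[\delta,1]$. By (\ref{Eq: necklace}) and the choice of $\varepsilon$, a set $B$ with $\diam B\leq r\sigma^{p/2}$ has $E(B)\leq(1+2\eta)\sigma^p$, and a set with $E(B)\leq(1-2\eta)\sigma^p$ has $\diam B\leq r\sigma^{p/2}$. Thus (C1) and (C2) give
\begin{align}
E(B)&\leq(1+2\eta)\sigma^p&&\mbox{for }B\in\Theta(\sigma),\label{Eq: upper}\\
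E(B\cup B')&>(1-2\eta)\sigma^p&&\mbox{for different }B,B'\in\Theta(\sigma).\label{Eq: lower}
\end{align}
Notice that $1-c\leq(1-2\eta)^{1/p}$ and $(1+2\eta)^{1/p}\leq1+c$. In particular,
\begin{equation}\label{Eq: length}
|I(B)|\leq(1+c)\sigma\quad\mbox{for }B\in\Theta(\sigma).
\end{equation}
Divide each $[i,i+1]$ into at most $3/\delta$ intervals of length at most $\delta/2$. Since $2^{-p}\leq1-2\eta$, the preimage of each one has diameter at most $r\delta^{p/2}$. By Lemma \ref{Lemma: doubling},
\begin{equation}\label{Eq: initial}
\#\Theta(\delta)\leq3MN/\delta.
\end{equation}

In the next three lemmas we fix an integer $j$ with $0<j<N$ and translate the parameter so that $j=0$. The extents of $B\subset Y$ on the two sides of this point are
\[a(B)=\max\{0,-\min I(B)\},\qquad b(B)=\max\{0,\max I(B)\}.\]
We say that $B$ is \emph{crossing} if both are positive. If in addition both are at most $1$, then $E(B)=a(B)^p+b(B)^p$.

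The constant $M$ may be much larger than $1/\eta$. The first step is a bound which does not depend on it.

\begin{lemma}\label{Lemma: window} Let $\sigma\in[\delta_1,1]$ and $0\leq a,b\leq\min\{1,6\sigma\}$. The number of blocks $B\in\Theta(\sigma)$ with $I(B)\subset[-a,b]$ is at most
\[120+\frac{9a^p}{p\,\sigma^p}.\]
\end{lemma}

\begin{proof} Let $W=f^{-1}([-a,b])$ and $\delta\leq\tau\leq\frac23$. We count the blocks contained in $W$ which belong both to $\Theta(\tau)$ and to $\Theta(\frac32\tau)$. Let $B,B'$ be two of them, with $I(B)=[l,e]$, $I(B')=[l',e']$ and $l\leq l'$. By (\ref{Eq: upper}) and (\ref{Eq: lower}),
\[E(B\cup B')-\max\{E(B),E(B')\}>\big((1-2\eta)(\tfrac32)^p-1-2\eta\big)\tau^p>\tfrac13\,p\,\tau^p.\]
In particular $e'>e$ and $I(B\cup B')=[l,e']$. If both blocks are crossing, it follows that $|l|^p-|l'|^p>\frac13p\tau^p$. If both intervals lie in $[-a,0]$, or both in $[0,b]$, then (\ref{Eq: lower}) gives $e'-l>\frac32(1-c)\tau$, and by (\ref{Eq: length}) we get $l'-l>\frac13\tau$. Counting left endpoints in each of these three classes, the number of blocks is at most
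\[3+\frac{3(a+b)}{\tau}+\frac{3a^p}{p\,\tau^p}.\]

Put $\sigma_i=(\frac23)^i\sigma$ and $\chi=a^p/(p\sigma^p)$, and let $k$ be the largest index with $\sigma_k\geq\delta$. For $\tau=\sigma_{i+1}$ the bound above is at most $3(\frac32)^{i+1}(13+\chi)$. Since $(\frac32)^{k+1}>\sigma/\delta\geq\delta^{-3/4}$ and $2>(\frac32)^{3/2}$, we have $2^{-k}\leq2\delta^{9/8}$. By Lemma \ref{Lemma: halving} and (\ref{Eq: initial}), the number of blocks of $\Theta(\sigma)$ in $W$ is at most
\[6MN\delta^{1/8}+3(13+\chi)\sum_{i\geq0}(\tfrac34)^{i+1}=6MN\delta^{1/8}+117+9\chi.\]
The first term is at most $1$ by the choice of $\delta$.
\end{proof}

\begin{lemma}\label{Lemma: short} Let $T\in[2\delta_1,\frac14]$. Every $B\in\Theta(T)$ satisfies
\begin{equation}\label{Eq: alternative}
\max\{a(B),b(B)\}\geq cT\qquad\mbox{or}\qquad\min\{a(B),b(B)\}^p\geq c\,p\,T^p.
\end{equation}
\end{lemma}

\begin{proof} Suppose not, and put $a_0=(cp)^{1/p}T$. Reversing the parameter if necessary, we have $I(B)\subset[-a_0,cT]$. Since $f(Y)$ is $\varepsilon$-dense, there is $y\in Y$ with $cT<f(y)\leq2cT$. Then $y\notin B$. For $\sigma\in[T/2,T]$, let $A_\sigma$ be the block of $\Theta(\sigma)$ containing $y$, and let $B_\sigma$ be any block of $\Theta(\sigma)$ contained in $B$. These two blocks are different. By (\ref{Eq: length}), $I(A_\sigma)\subset[-3T,3T]$.

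The sets $A_\sigma$ increase with $\sigma$ and are unions of blocks of $\Theta(T/2)$. So, if they take $n$ different values up to time $\sigma$, then $A_\sigma$ contains at least $n$ blocks of $\Theta(T/2)$. We show that this contradicts Lemma \ref{Lemma: window}.

Case 1: $a(A_{3T/4})\leq a_0$. Let $\sigma\in[T/2,3T/4]$. By (\ref{Eq: length}), $b(A_\sigma)\leq2cT+(1+c)\sigma$. On the other hand, $I(A_\sigma\cup B_\sigma)\subset[-a_0,b(A_\sigma)]$, so (\ref{Eq: lower}) gives
\[b(A_\sigma)^p>(1-2\eta)\sigma^p-cpT^p\geq(1-2\eta-2cp)\sigma^p.\]
By Bernoulli's inequality, $b(A_\sigma)\geq(1-2p^2-2c)\sigma$. Hence $|b(A_\sigma)-\sigma|\leq3cT$. As $\sigma$ runs over an interval of length $T/4$, the block $A_\sigma$ takes at least $1/(24c)>400$ values. But Lemma \ref{Lemma: window}, applied at time $T/2$ to $[-a_0,3T]$, shows that $A_{3T/4}$ contains at most $120+18c$ blocks of $\Theta(T/2)$.

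Case 2: $a(A_{3T/4})>a_0$. For $\sigma\in[3T/4,T]$ we have $I(B_\sigma)\subset I(A_\sigma)$, and so $E(A_\sigma\cup B_\sigma)=E(A_\sigma)$. By (\ref{Eq: upper}) and (\ref{Eq: lower}), $|E(A_\sigma)-\sigma^p|\leq2\eta T^p$. Here $\sigma^p$ runs over an interval of length $(1-(\frac34)^p)T^p\geq\frac14pT^p$. Thus $A_\sigma$ takes at least $p/(16\eta)=1/(16p^2)$ values. But Lemma \ref{Lemma: window}, applied at time $T/2$ to $[-3T,3T]$, shows that $A_T$ contains at most $120+54/p<1/(16p^2)$ blocks of $\Theta(T/2)$.
\end{proof}

\begin{lemma}\label{Lemma: corner} Let $R=4(cp)^{-1/p}$ and $\omega=4R^M\delta_1$. Every $B\in\Theta(\frac14)$ satisfies
\[\min\{a(B),b(B)\}\leq\omega\qquad\mbox{and}\qquad\max\{a(B),b(B)\}\geq c/4.\]
\end{lemma}

\begin{proof} Let $\sigma\in(2\delta_1,\frac14]$, and denote by $\Theta(\sigma^-)$ the partition immediately before time $\sigma$. Letting $T$ increase to $\sigma$ in Lemma \ref{Lemma: short}, we see that (\ref{Eq: alternative}) holds with $T=\sigma$ for the blocks of $\Theta(\sigma^-)$ too.

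Since $1+2\eta-c^p\leq2\eta+p\ln(1/c)\leq10p$, inequality (\ref{Eq: upper}) gives, for $B\in\Theta(\sigma)$,
\begin{equation}\label{Eq: one side}
\begin{aligned}
b(B)\geq c\sigma\ &\Longrightarrow\ a(B)^p\leq10p\,\sigma^p,\\
a(B)\geq c\sigma\ &\Longrightarrow\ b(B)^p\leq10p\,\sigma^p.
\end{aligned}
\end{equation}
As $10p<c^p$, no block of $\Theta(\sigma)$ has both extents at least $c\sigma$.

Claim 1. The number of crossing blocks is nonincreasing on $[2\delta_1,\frac14]$, and it is at most $M$.

By (\ref{Eq: alternative}), a block of $\Theta(\sigma^-)$ which is not crossing is either a \emph{left block}, with $a\geq c\sigma$ and $b=0$, or a \emph{right block}, with $a=0$ and $b\geq c\sigma$. No block of $\Theta(\sigma)$ contains one of each kind. So every crossing block of $\Theta(\sigma)$ contains a crossing block of $\Theta(\sigma^-)$, which proves the first statement. For the second, put $t=r\sigma^{p/2}$. If $y$ belongs to a crossing block of $\Theta(\sigma)$, then $|G(f(y))-G(0)|\leq1.1\,t$ by (\ref{Eq: necklace}) and (\ref{Eq: upper}). Hence the union of the crossing blocks has diameter at most $2.2\,t+\varepsilon\leq 3t$, and Lemma \ref{Lemma: doubling} applies.

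By the choice of $\delta$, the $M+2$ times $2\delta_1R^i$, $0\leq i\leq M+1$, are less than $\frac14$. By Claim 1, there is $s\in[2\delta_1,2\delta_1R^M]$ such that the number of crossing blocks is constant on $[s,Rs]$. During this period no two crossing blocks are joined. Each time a crossing block changes, it absorbs only left blocks or only right blocks.

Claim 2. During $(s,Rs]$, a crossing block always absorbs blocks of the same kind.

Otherwise there are two consecutive times $\sigma<\sigma'$ at which it changes, and it absorbs, say, right blocks at $\sigma$ and left blocks at $\sigma'$. Let $Z\in\Theta(\sigma)\cap\Theta(\sigma'^-)$ be the block between these times and let $Z'\in\Theta(\sigma')$ contain it. Then $b(Z)\geq c\sigma$ and $a(Z')\geq c\sigma'$. By (\ref{Eq: one side}),
\[a(Z)^p\leq10p\,\sigma^p\qquad\mbox{and}\qquad c^p\sigma^p\leq b(Z)^p\leq b(Z')^p\leq10p\,\sigma'^p.\]
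Thus both extents of $Z$ are less than $c\sigma'$. Moreover, since $c^p\geq\frac12$,
\[a(Z)^p\leq200p^2\sigma'^p<c\,p\,\sigma'^p.\]
This contradicts (\ref{Eq: alternative}) for $\Theta(\sigma'^-)$ and proves the claim.

By Claim 2, one of the extents of each crossing block is constant on $[s,Rs]$, and by (\ref{Eq: length}) it is at most $2s$. So every block of $\Theta(Rs)$ has $\min\{a,b\}\leq2s$.

Claim 3. The same holds for $\Theta(\sigma)$ for every $\sigma\in[Rs,\frac14]$.

We argue by induction on the times at which $\Theta$ changes. Suppose that the statement holds for $\Theta(\sigma^-)$. By the definition of $R$ we have $(2s)^p<cp\,\sigma^p$, and in particular $2s<c\sigma$. So, by (\ref{Eq: alternative}), each block of $\Theta(\sigma^-)$ has either $a\geq c\sigma$ and $b\leq2s$, or $b\geq c\sigma$ and $a\leq2s$. A block of $\Theta(\sigma)$ is a union of blocks of only one of these two types. This proves the claim.

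Finally, $2s\leq\omega$, and since $(2s)^p<cp\,4^{-p}$, the second inequality of the statement follows from (\ref{Eq: alternative}) with $T=\frac14$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop: beads}] We return to the original parameter. By the choice of $\delta$, we have $\omega<\min\{\omega_0,c/4\}$ and $\omega^p<\frac1{10}$. Let $B\in\Theta(\frac14)$. By Lemma \ref{Lemma: corner}, for each integer $0<j<N$ exactly one of the following holds:
\begin{itemize}
\item $\min I(B)\geq j-\omega$ and $\max I(B)\geq j+c/4$,
\item $\max I(B)\leq j+\omega$ and $\min I(B)\leq j-c/4$.
\end{itemize}
If the first holds for $j$, it holds for all smaller $j$. Hence there is an index $i(B)\in\{0,\dots,N-1\}$ such that it holds exactly for $j\leq i(B)$. Let $B_i$ be the union of the blocks of index $i$. Then $f(B_i)\subset[i-\omega,i+1+\omega]$, and each $B_i$ is nonempty because $f(Y)$ is $\varepsilon$-dense.

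We have $E(B_i)\leq1+2\omega^p<1.2$, so $\diam B_i<t_*$ by (\ref{Eq: necklace}). If $B,B'\in\Theta(\frac14)$ have different indices, then $I(B\cup B')$ contains $[j-c/4,j+c/4]$ for some integer $j$. So $E(B\cup B')\geq2(c/4)^p>1.9$, and $\diam(B\cup B')>t_*$.

The partition $\Theta(\frac14)$ refines $\theta(t_*)$. By (C1), each block of $\theta(t_*)$ lies in some $B_i$. By (C2), each $B_i$ contains only one such block.
\end{proof}

\section{Stability of complete linkage at typical curves}\label{Section: typical}

The beads of our necklaces are copies of one curve. Curves satisfying (\ref{Eq: helix}) below are the quasi-helices of \cite{K} and \cite{T}. We add a change of sign, which will be used to remove ties.

\begin{lemma}\label{Lemma: helix} There are a finite dimensional Euclidean space $H$, a number $\kappa\in(0,1)$ and a map $h\colon\br\to H$ such that $h(0)=0$, $h(\kappa)=-\kappa^{p/2}h(1)$ and
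\begin{equation}\label{Eq: helix}
(1-\tfrac\eta4)|x-y|^p\leq|h(x)-h(y)|^2\leq(1+\tfrac\eta4)|x-y|^p\quad\mbox{for all }x,y\in\br.
\end{equation}
\end{lemma}

\begin{proof} Let $\beta=p/2$, $q>1$ and $H=\mathbb{C}^n$. Extend the standard basis $\mathbf{e}_0,\dots,\mathbf{e}_{n-1}$ to all integer indices by $\mathbf{e}_{k+n}=-\mathbf{e}_k$, and put
\[h_0(x)=\sum_{k\in\mathbb{Z}}q^{-k\beta}\big(\exp(\mathrm{i}q^kx)-1\big)\mathbf{e}_k.\]
The series converges absolutely, $h_0(0)=0$, and a shift of the index gives $h_0(q^{-n}x)=-q^{-n\beta}h_0(x)$. We take $\kappa=q^{-n}$.

Let $w=|x-y|>0$. The $k$-th term of $h_0(x)-h_0(y)$ has norm $w^\beta\varphi(\ln w+k\ln q)$, where
\[\varphi(v)=e^{-\beta v}|\exp(\mathrm{i}e^v)-1|\leq\min\{e^{(1-\beta)v},2e^{-\beta v}\}.\]
Since $\varphi$ is continuous and decays exponentially, the Riemann sums $\ln q\sum_k\varphi(v+k\ln q)^2$ tend to $\int_\br\varphi^2>0$ as $q\to1$, uniformly in $v$. Fix $q$ so that the relative error is less than $\eta/8$. The $n$ consecutive indices $k$ with $-\frac n2\ln q\leq\ln w+k\ln q<\frac n2\ln q$ give mutually orthogonal terms. The sum of the norms of the other terms is $o(1)w^\beta$ as $n\to\infty$, uniformly in $w$. Hence, for large $n$, the map $h=(\ln q/\int\varphi^2)^{1/2}h_0$ satisfies (\ref{Eq: helix}).
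\end{proof}

\textbf{Notation:} Let $m_0=5\dim_{\br}H$. For a necklace with beads $K_0,\dots,K_{N-1}$ and $i<j$, let
\[D_{ij}=\max\{|z-z'|\,:\,z\in K_i,\ z'\in K_j\}.\]

\begin{definition} A necklace is \textbf{untied} if the numbers $D_{ij}$, $i<j$, are all different.
\end{definition}

\begin{prop}\label{Prop: dense} Let $m\geq m_0$. Every continuous map $[0,1]\to\br^m$ is a uniform limit of maps $x\mapsto G(Nx)$, where $G$ is an untied necklace of size $r$ with $N$ beads, $r\to0$ and $N\to\infty$.
\end{prop}

\begin{proof} Given $P\in\br^m$ and real linear maps $\Phi_i\colon H\to\br^m$, consider the curve
\begin{equation}\label{Eq: chain}
G(x)=P+\sum_{0\leq i<j}\Phi_ih(1)+\Phi_jh(x-j),\qquad x\in[j,j+1].
\end{equation}
For $x\leq y$ we have $G(y)-G(x)=\sum_i\Phi_iz_i$, where $z_i=z_i(x,y)$ is the increment of $h(\cdot-i)$ over $[x,y]\cap[i,i+1]$, and is $0$ if this set is empty. By (\ref{Eq: helix}),
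\begin{equation}\label{Eq: increments}
\sum_i|z_i|\leq2(y-x+2)\min\{E([x,y]),2\}^{1/2}.
\end{equation}

Step 1: a periodic necklace. Let $J_0,\dots,J_4\colon H\to\br^m$ be linear isometric embeddings with mutually orthogonal images, and put $J_{i+5}=J_i$. Let $g\colon[0,\infty)\to\br^m$ be the curve (\ref{Eq: chain}) with $P=0$ and $\Phi_i=J_i$. If at most five of the $z_i$ are nonzero, the vectors $J_iz_i$ are orthogonal, so $|g(y)-g(x)|^2$ lies between $(1-\frac\eta4)E([x,y])$ and $(1+\frac\eta4)E([x,y])$. Otherwise $E([x,y])\geq4$, and at least three residue classes modulo $5$ contain neither the first nor the last index with $z_i\neq0$. The component of $g(y)-g(x)$ corresponding to each such class is a positive integer multiple of $J_ih(1)$. Thus $|g(y)-g(x)|^2\geq3(1-\frac\eta4)$. Hence $g$ satisfies (\ref{Eq: necklace}) with $r=1$ and with $\eta/4$ in place of $\eta$.

Step 2: bending. Since $m\geq3$, smooth embeddings are dense among continuous maps $[0,1]\to\br^m$. Each of them is a uniform limit of smooth embeddings of constant speed. To see this, fix a constant larger than its maximal speed, and replace the curve by a thin coil around it, winding faster where the curve is slower, so that on each interval of a fine partition the length is this constant times the length of the interval. Then parametrize the coil proportionally to arclength. So it suffices to approximate $x\mapsto\gamma(Sx)$, where $\gamma\colon[0,S]\to\br^m$ is a smooth embedding of unit speed.

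Let $v=\frac15\sum_{i=0}^4J_ih(1)\neq0$, and choose a smooth family of orthogonal matrices $Q(s)$ with $Q(s)v=|v|\gamma'(s)$. For instance, solve $Q'=(\gamma''\gamma'^{\top}-\gamma'\gamma''^{\top})Q$ with a suitable initial value. Given $N$, put $r=S/(N|v|)$ and $s(x)=r|v|x$. Let $G$ be the curve (\ref{Eq: chain}) on $[0,N]$ with $P=\gamma(0)$ and $\Phi_i=rQ(s(i))J_i$. The implied constants below do not depend on $N$.

Over an interval $[i,i+5]$, both $G$ and $\gamma\circ s$ have increment $5r|v|\gamma'(s(i))+O(r^2)$. Adding $O(1/r)$ such increments and a remainder of size $O(r)$, we get
\[\max_x|G(x)-\gamma(s(x))|=O(r).\]
Since $\gamma$ is bi-Lipschitz, there is $L\geq4$, independent of $N$, such that $|G(y)-G(x)|\geq2r$ whenever $y-x\geq L$. For these pairs $E([x,y])>2$. If $y-x\leq L$, then by (\ref{Eq: increments}),
\[G(y)-G(x)=rQ(s(x))\big(g(y)-g(x)\big)+O\big(r^2\min\{E([x,y]),2\}^{1/2}\big).\]
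So, for large $N$, $G$ satisfies (\ref{Eq: necklace}) with $\eta/2$ in place of $\eta$. Fix such an $N$. By (\ref{Eq: increments}) again, all the tuples in some open neighborhood $\Omega$ of $(\Phi_0,\dots,\Phi_{N-1})$ define necklaces of size $r$.

Step 3: removing ties. The $D_{ij}$ are continuous functions on $\Omega$. It is enough to show that $\{D_{ij}=D_{kl}\}$ has empty interior whenever $(i,j)\neq(k,l)$.

Since $h(\kappa)=-\kappa^{p/2}h(1)$, the point $G(i)$ lies in the open segment joining $G(i+\kappa)$ and $G(i+1)$. So $G(i)$ is never a farthest point of $K_i$ from a given point. Therefore, if $D_{ij}=|G(x)-G(y)|$ with $x\in[i,i+1]$ and $y\in[j,j+1]$, then $x>i$ and $y>j$.

Suppose that $D_{ij}=D_{kl}$ at some point of $\Omega$. We may assume that $j>l$, or that $j=l$ and $i<k$. Let $x,y$ be as above. If $j>l$, put $\mu=j$. If $j=l$ and $i<k$, then $x\leq k$. In fact $x<k$, since otherwise $D_{kl}$ would be attained at $G(k)$. In this case put $\mu=\lfloor x\rfloor$. In both cases $z_\mu(x,y)\neq0$ and $\mu\notin[k,l]$, so $D_{kl}$ does not depend on $\Phi_\mu$. Let $\Psi$ be a linear map sending $z_\mu(x,y)$ to $G(y)-G(x)$. Replacing $\Phi_\mu$ by $\Phi_\mu+\xi\Psi$, with $\xi>0$ arbitrarily small, multiplies $G(y)-G(x)$ by $1+\xi$. This makes $D_{ij}>D_{kl}$.
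\end{proof}

We regard a $k$-clustering of a finite subset of $\br^m$ as an unordered $k$-tuple of nonempty compact sets. The distance between two such tuples is the minimum, over all matchings, of the largest Hausdorff distance between matched sets. This is a complete metric.

\begin{definition} Let $K\subset\br^m$ be compact and nonempty. For $\varepsilon>0$, let $\mathcal{O}_\Lambda(K,\varepsilon)$ be the set of outputs of all runs on $\Lambda$-doubling finite spaces $Y$ with $d_{GH}(Y,K)<\varepsilon$. Let $\mathcal{P}_k(K,\varepsilon)$ be the set of $k$-clusterings of all runs on finite sets $Y\subset\br^m$ with $\#Y\geq k$ and $d_H(Y,K)<\varepsilon$. The \textbf{oscillations} at $K$ are
\[\osc_\Lambda(K)=\inf_{\varepsilon>0}\diam\mathcal{O}_\Lambda(K,\varepsilon),\qquad\osc^k(K)=\inf_{\varepsilon>0}\diam\mathcal{P}_k(K,\varepsilon),\]
where the empty set has diameter $0$.
\end{definition}

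If $d_H(K,K')<\varepsilon/2$, then $\mathcal{O}_\Lambda(K',\varepsilon/2)\subset\mathcal{O}_\Lambda(K,\varepsilon)$, and likewise for $\mathcal{P}_k$. Hence both oscillations are upper semicontinuous in $K$.

\begin{lemma}\label{Lemma: oscillation} Let $K$ be the image of an untied necklace $G$ of size $r$ with $N$ beads. Then $\osc_\Lambda(K)\leq2r$ for every $\Lambda$, and $\osc^k(K)=0$ for every $k\leq N$.
\end{lemma}

\begin{proof} Apply the complete linkage rule to the set $\{0,\dots,N-1\}$ with dissimilarities $D_{ij}$. There are no ties, and the sequence of merges depends only on the order of the numbers $D_{ij}$. Let $V$ be the resulting ultrametric space.

Let $Y_n\to K$ be $\Lambda$-doubling, with arbitrary runs. There are maps $\phi_n\colon Y_n\to K$ which change distances by $o(1)$ and have $o(1)$-dense image. Since $G^{-1}$ is uniformly continuous, the maps $f_n=G^{-1}\circ\phi_n$ make $Y_n$ an $\varepsilon_n$-sample of $G$ with $\varepsilon_n\to0$. By Proposition \ref{Prop: beads}, for large $n$ the partition at time $t_*$ is $\{B_0^n,\dots,B_{N-1}^n\}$, with $f_n(B_i^n)\subset[i-o(1),i+1+o(1)]$. Since $f_n(Y_n)$ is $\varepsilon_n$-dense, $\phi_n(B_i^n)\to K_i$ in the Hausdorff metric. So $\ell^{CL}(B_i^n,B_j^n)\to D_{ij}$.

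Hence, for large $n$, the last $N-1$ merges of the run are those which define $V$, and their heights converge to the heights in $V$. The correspondence which matches $B_i^n$ with $i$ shows that the output is within $t_*/2+o(1)<r$ of $V$. Since the sequence was arbitrary, $\osc_\Lambda(K)\leq2r$.

If $Y_n\subset\br^m$ and $d_H(Y_n,K)\to0$, take $\phi_n$ to be a nearest point map. Then $B_i^n\to K_i$. For $k\leq N$, the $k$-clustering converges to a tuple of unions of beads which is determined by the numbers $D_{ij}$. Thus $\osc^k(K)=0$.
\end{proof}

\begin{theorem}\label{Th: CL} Let $m\geq m_0$. The typical continuous map $[0,1]\to\br^m$, for the uniform metric, is injective, and its image $K$ has the following properties.
\begin{itemize}
\item[i)] There is an infinite compact ultrametric space $U_K$, with $\diam U_K=\diam K$, such that for every sequence of finite metric spaces $Y_n$ with bounded doubling constants and $d_{GH}(Y_n,K)\to0$, the outputs of arbitrary runs of complete linkage on $Y_n$ converge to $U_K$.
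\item[ii)] For every $k$ there are compact sets $C_1,\dots,C_k$ with union $K$ such that, for every sequence of finite sets $Y_n\subset\br^m$ with $d_H(Y_n,K)\to0$, the $k$-clusterings of arbitrary runs on $Y_n$ converge to $\{C_1,\dots,C_k\}$.
\end{itemize}
The typical continuum $K\subset\br^m$, for the Hausdorff metric, also satisfies i) and ii).
\end{theorem}

\begin{proof} Given integers $\Lambda,k,n$, consider the set of continuous maps $\gamma\colon[0,1]\to\br^m$ whose image $K$ satisfies $\osc_\Lambda(K)<\frac1n$ and $\osc^k(K)<\frac1n$, and such that $\gamma(x)\neq\gamma(y)$ whenever $|x-y|\geq\frac1n$. It is open, by upper semicontinuity and compactness. It is dense, by Proposition \ref{Prop: dense} and Lemma \ref{Lemma: oscillation}. A map in the intersection of these countably many sets is injective, and all the oscillations vanish at its image $K$.

For such a $K$, the sequences of outputs in i) and of $k$-clusterings in ii) are Cauchy sequences, so they converge. By interleaving, the limits do not depend on the sequence, the runs or the doubling constant. The limit in ii) has union $K$ because $Y_n\to K$. By (C1), the output ultrametric of a run satisfies $u\geq d$, and its largest value is $\diam Y_n$. Hence $\diam U_K=\diam K$, and if $K$ contains $l$ points at mutual distances at least $s$, so does $U_K$. Thus $U_K$ is infinite.

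The continua in $\br^m$ form a complete space for $d_H$, in which the images of polygonal paths are dense. By Proposition \ref{Prop: dense}, so are the images of untied necklaces with $r$ as small and $N$ as large as we wish. The continua with more than one point form a dense open set, and the same argument applies.
\end{proof}

\begin{cor} For $m\geq m_0$ and $K$ as in Theorem \ref{Th: CL}, $\mathfrak{T}^{CL}$ is stable at $K$ on the class of finite subsets of $\br^m$ on which it meets no ties. The corresponding statement for $\mathfrak{T}^{AL}$ is false.
\end{cor}

\begin{proof} This follows from Theorems \ref{Th: CL} and \ref{Th: AL}.
\end{proof}

\begin{cor} Let $K$ be as in Theorem \ref{Th: CL}. Let $Y_n$ consist of the first $n$ terms of an independent sample from a probability measure with support $K$, each displaced in $\br^m$ by at most $\varepsilon_n$, where $\varepsilon_n\to0$. Then, almost surely, the complete linkage dendrograms and $k$-clusterings of $Y_n$ converge. The limits are deterministic and do not depend on the measure.
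\end{cor}

\begin{proof} Almost surely $d_H(Y_n,K)\to0$.
\end{proof}

\begin{remark}\label{Rem: far} The Gromov-Hausdorff distance from a compact space $X$ to the class of ultrametric spaces is at most $\frac14\diam X$, with equality if $X$ is connected. For the upper bound, take a fine net of $X$ and make all its distances equal to $\frac12\diam X$. If $X$ is connected and a correspondence with an ultrametric space $U$ has distortion $\delta$, then fine chains in $X$ show that $\diam U\leq\delta$. Hence $\diam X\leq2\delta$.
\end{remark}

Two elementary examples show that Theorem \ref{Th: CL} does not hold at every arc, and that tied pairs cannot be merged all at once.

\begin{example}\label{Ex: segment} Take $2^n$ or $3\cdot2^n$ equally spaced points in $[0,1]$. There is a run which merges consecutive blocks in pairs, level by level, as long as their number is even. The height of the last merge but one tends to $\frac12$ in the first case and to $\frac23$ in the second. So i) fails at a segment, and the theorem is false in $\br$.
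\end{example}

\begin{example}\label{Ex: grid} Let $K\subset\br^m$ be a continuum with more than one point. Let $Y_n$ be the set of vertices of the closed cubes of the grid $\frac1n\mathbb{Z}^m$ which meet $K$. The least distance in $Y_n$ is $\frac1n$, and the pairs at this distance form a connected graph. So $\mathfrak{T}^{CL}$ merges all of $Y_n$ in its first step, and the outputs tend to a point. On data without ties the diameters of the outputs tend to $\diam K$. Hence, when ties are allowed and merged at once, complete linkage is not stable at $K$.
\end{example}

\section{Discussion}\label{Section: discussion}

Semi-stability treats complete and average linkage alike. For average linkage it is the best possible statement of its kind, since the density of the sample can change the limit at any space which is not ultrametric. For complete linkage it is far from the best possible. On data of bounded dimension, the geometry of a connected space can determine the limit of every cluster, so convergence requires neither separation nor chaining.

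Our proof gives a very large value of $m_0$, because the beads are almost isometric to a snowflake with a very small exponent. We do not know whether Theorem \ref{Th: CL} holds in the plane or in $\br^3$. The doubling hypothesis is used only through Lemma \ref{Lemma: doubling}, to bound the number of blocks at small scales. We do not know whether there is a connected space with more than one point at which all runs converge without this hypothesis. Finally, we have not characterized the spaces at which complete linkage is stable. By Theorem \ref{Th: CL} and Example \ref{Ex: segment}, such a characterization cannot be topological.

\begin{thebibliography}{99}

\bibitem{ABBL} M. Ackerman, S. Ben-David, S. Br\^anzei and D. Loker, \emph{Weighted clustering}. Proc. 26th AAAI Conference on Artificial Intelligence (2012). arXiv:1109.1844.

\bibitem{AM} M. Ackerman and J. Moore, \emph{When is clustering perturbation robust?} arXiv:1601.05900.

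\bibitem{ABKS} M. R. Ackermann, J. Bl\"omer, D. Kuntze and C. Sohler, \emph{Analysis of agglomerative clustering}. Algorithmica \textbf{69} (2014), 184--215.

\bibitem{BBI} D. Burago, Y. Burago and S. Ivanov, \emph{A course in metric geometry}. Graduate Studies in Mathematics \textbf{33}, AMS, 2001.

\bibitem{CM} G. Carlsson and F. M\'emoli, \emph{Characterization, stability and convergence of hierarchical clustering methods}. J. Mach. Learn. Res. \textbf{11} (2010), 1425--1470.

\bibitem{DL} S. Dasgupta and E. Laber, \emph{New bounds on the cohesion of complete-link and other linkage methods for agglomeration clustering}. arXiv:2405.00937.

\bibitem{DGKT} M. Dreveton, M. Grossglauser, D. Kuroda and P. Thiran, \emph{Hierarchical linkage clustering beyond binary trees and ultrametrics}. arXiv:2511.18056.

\bibitem{K} J.-P. Kahane, \emph{H\'elices et quasi-h\'elices}. In: Mathematical analysis and applications, Part B, Adv. in Math. Suppl. Stud. \textbf{7B}, Academic Press, 1981, 417--433.

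\bibitem{MP} A. Mart\'{\i}nez-P\'erez, \emph{Gromov-Hausdorff stability of linkage-based hierarchical clustering methods}. arXiv:1311.5068.

\bibitem{T} M. Talagrand, \emph{Approximating a helix in finitely many dimensions}. Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{28} (1992), 355--363.

\end{thebibliography}

\end{document}
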